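# One-Pass Algorithms and Lower Bounds for Dense Subgraphs and the Spectral Norm of Signed Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The directed densest subgraph problem asks for vertex sets $S,T$ that maximize the number of edges from $S$ to $T$ divided by $\sqrt{|S||T|}$. Its first single-pass semi-streaming constant approximation assumed a randomly ordered stream. That assumption was later removed. We show that the order becomes decisive once edges carry signs $\pm1$ and the objective uses the absolute value of the signed count.

In random order, we find an $O(\log n)$ approximation in one pass with $n\operatorname{poly}\log n$ bits. In arbitrary order, finding an $\alpha$ approximation in one pass takes $\Omega(n^2/\alpha^6)$ bits, so no semi-streaming algorithm has ratio below $n^{1/6-o(1)}$.

We also determine the power of a random order for the spectral relaxation of this problem, the largest singular value of a $\{0,\pm1\}$ matrix. For $\alpha$ between a large constant and a small multiple of $\sqrt{\log n}$, a one-pass $\alpha$ approximation takes $n^2e^{-\Theta(\alpha^2)}$ bits, up to polylogarithmic factors. The optimal one-pass semi-streaming ratio is $\Theta(\sqrt{\log n})$. The lower bound holds even for estimating the value, and it also applies to the signed density.

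## 1 Introduction

Consider a directed graph on $n$ vertices whose edges have signs, and let $A\in\{0,\pm1\}^{n\times n}$ be its adjacency matrix. The *density* of a pair of nonempty vertex sets is
$$\rho(S,T)=\frac{\big|\sum_{i\in S,\,j\in T}A_{ij}\big|}{\sqrt{|S||T|}} .$$
When all signs are positive, maximizing $\rho$ is the directed densest subgraph problem of Kannan and Vinay [KV99]. Negative edges express distrust in social networks [LHK10] and penalties in dense subgraph discovery [TCKP19]. The density equals $|u^\top Av|$ for the normalized indicator vectors of $S$ and $T$. Maximizing over all unit vectors instead gives the spectral norm $\|A\|$, which is within a factor $O(\log n)$ of the largest density [KV99, BN04].

The unsigned problem is now well understood in streams. Bahmani et al. [BKV12] obtained a $2+\varepsilon$ approximation in $O(\log n)$ passes with near-linear memory. Esfandiari et al. [EHW16] used one pass and $\tilde O(n^{3/2})$ memory. Mitrović and Pan [MP24] obtained one pass and near-linear memory together, on a randomly ordered stream. Their idea is that consecutive pieces of such a stream act as fresh samples, so one pass can carry out many rounds of peeling. Later work gave one-pass semi-streaming algorithms for arbitrary order, first with ratio $O(\log n)$ [MPQR25] and then with ratio $1+\varepsilon$ [MP26]. Thus a random order is not needed to approximate the unsigned problem.

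These algorithms rely on nonnegativity, under which many edges imply a large density. With signs this fails: a random sign matrix has $n^2$ edges and density $O(\sqrt n)$.

The spectral norm has its own streaming literature. A linear sketch that approximates it within a factor $\alpha$ needs dimension $\Omega(n^2/\alpha^4)$ [LW16], so near-linear sketches cannot beat a ratio of about $n^{1/4}$. Oja's algorithm and the noisy power method use little memory [Oja82, HP14, AL17], and they have been analyzed for sampled entries under eigengap and incoherence assumptions [DOR15]. The closest algorithmic work is by Kacham and Woodruff [KW24], who improve on [PX24] when whole *rows* arrive in random order. Their algorithm needs a constant eigengap and stores every heavy row, and all rows of a dense square sign matrix are heavy.

This leaves the following question. *Can the adaptivity supplied by a random order do something that is impossible in an arbitrary order, and how much of it does one pass contain?*

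### 1.1 Our contributions

Our first result is that the order determines whether the ratio is logarithmic or polynomial.

**Result 1** (Theorems 4.4 and 5.2 summarized). *Over a randomized stream, one pass and $n\operatorname{poly}\log n$ bits suffice to find, with high probability, an $O(\log n)$-approximate densest subgraph of a signed directed graph. Over an arbitrarily ordered stream, for $1\le\alpha\le n^{1/3}$, finding an $\alpha$-approximate one in one pass requires $\Omega(n^2/\alpha^6)$ bits.*

For the spectral norm we obtain the tradeoff between memory and approximation, up to the constant in the exponent.

**Result 2** (Theorems 4.3 and 6.7 summarized). *There are constants $c,C>0$ such that the following hold for one pass over a randomized stream of the nonzero entries of $A\in\{0,\pm1\}^{n\times n}$.*

- *For every $\alpha\ge C$, an $\alpha$ approximation of $\|A\|$, and unit vectors attaining it, can be computed with high probability using $(n+n^2e^{-c\alpha^2})\operatorname{poly}\log n$ bits.*
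- *For $1\le \alpha\le c\sqrt{\log n}$, estimating $\|A\|$ or the largest density within a factor $\alpha$ requires $n^2e^{-C\alpha^2}$ bits.*

Hence every constant ratio requires $\Omega(n^2)$ bits, and every ratio $o(\sqrt{\log n})$ requires $n^{2-o(1)}$ bits. For the spectral norm, ratio $O(\sqrt{\log n})$ is attainable in near-linear memory, with no assumption on the spectrum. For the density itself, a gap between $\Omega(\sqrt{\log n})$ and $O(\log n)$ remains.

The lower bound comes from a statement about community detection.

**Result 3** (Theorem 6.1 rephrased). *Suppose that $m\le\frac12\binom n2$ random vertex pairs arrive with signs. The signs are either uniform or biased by $\sqrt{\kappa n/m}$ toward a hidden bipartition, where $\kappa\ge1$. If $n\log n\le s\le e^{-C\kappa}m$, then no one-pass algorithm with $s$ bits distinguishes the two cases with advantage more than $1/10$.*

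With unbounded memory, a large constant $\kappa$ suffices for detection. Result 3 shows that, for $m\gg n\log n$, detection at constant $\kappa$ takes $\Omega(m)$ bits. It also shows that saving a polynomial factor in memory, while keeping at least $n\log n$ bits, forces $\kappa=\Omega(\log n)$.

**Techniques and their origins.** As in [MP24, KW24], our algorithm performs one iteration per block of the stream. Our blocks may have noise comparable to their signal, and there is no eigengap. We handle this by running Oja's iteration for all *complex* step sizes at once and applying the maximum principle. This use of complex analysis is inspired by the multivariate Golden–Thompson inequality of Sutter et al. [SBT17]. The arbitrary-order lower bound is a direct-sum argument in the style of Bar-Yossef et al. [BJKS04].

For Result 3, we follow the Fourier spectrum of the algorithm's posterior from block to block, as Kapralov and Krachun [KK19] do in their $\Omega(n)$ bound for Max-Cut. Geometric growth of information per round also appears in query lower bounds for PCA [SER18]. Memory–sample tradeoffs for other planted problems appear in [GHPS26]. Our main new step factors the effect of a block into two parts. One creates new correlations and is limited by the memory. The other mostly spreads existing correlations, and it acts slowly even with unlimited memory.

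## 2 Preliminaries

**Notation.** The graph has $m\ge1$ edges, loops are allowed, and $\Delta$ is the largest in-degree or out-degree. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The symmetric matrix $\bar A=\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$ has largest eigenvalue $\|A\|$. Logarithms are natural, $n$ is sufficiently large, and $c,C$ denote positive constants that may change between occurrences. *With high probability* (whp) means with probability at least $1-n^{-a}$, where the constant $a$ can be chosen freely at the cost of other constants.

**Densest subgraphs.** Let $\rho^*=\max_{S,T}\rho(S,T)\le\|A\|$. A pair $(S,T)$ is $\alpha$-approximate if $\rho(S,T)\ge\rho^*/\alpha$. Unit vectors $u,v$ are $\alpha$-approximate if $|u^\top Av|\ge\|A\|/\alpha$.

**Semi-streaming.** Each edge arrives once, together with its sign. The stream is *randomized* if the graph is arbitrary and its edges are in uniformly random order. Memory is the number of bits kept between consecutive edges, and semi-streaming means $n\operatorname{poly}\log n$ bits. Our lower bounds allow unlimited computation and free randomness. Our algorithms run in polynomial time. They compute real-valued outputs to inverse-polynomial precision, which we ignore.

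**Probability tools.** We use the Chernoff–Hoeffding bounds, with and without replacement, and the following results.

**Theorem 2.1.**

- **(A)** [BvH16, Corollary 3.12 and Remark 3.13] *Let $X$ be an $n\times n$ matrix whose entries are independent, or independent up to symmetry, have mean zero, and are bounded by $2$ in absolute value. If the variances in every row and column sum to at most $d$, then whp $\|X\|=O(\sqrt d+\sqrt{\log n})$.*
- **(B)** [DS01] *For $k\ge l$, all singular values of a $k\times l$ standard Gaussian matrix lie within $\sqrt l+t$ of $\sqrt k$, with probability at least $1-2e^{-t^2/2}$.*
- **(C)** [Tal95] *Let $\mathcal G$ contain at least half of $\{\pm1\}^k$. The Euclidean distance $d$ from a uniform point of $\{\pm1\}^k$ to the convex hull of $\mathcal G$ satisfies $\mathbb E e^{d^2/16}\le2$.*
- **(D)** [BL76] *If $h\in\mathbb R^n$ has density $e^{-\phi}$ with $\nabla^2\phi\succeq I$, then $\operatorname{Var}g(h)\le\mathbb E|\nabla g(h)|^2$ for smooth $g$.*

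## 3 The Base Algorithm

The base algorithm receives symmetric matrices $A_1,\dots,A_K$ one at a time. Oja's iteration with step size $z$ multiplies a starting matrix $G$ by
$$Y_t(z)=(I+zA_t)\cdots(I+zA_1).$$
We treat $z$ as a variable and store the coefficients of $Y_t(z)G=\sum_k z^kX^{(t)}_k$.

> **Algorithm 1** (All-Steps)
>
> **Input:** real symmetric matrices $A_1,\dots,A_K$ and a real starting matrix $G\neq0$
>
> 1. Set $X^{(t)}_0=G$ for all $t$, and $X^{(0)}_k=0$ for $k\ge1$.
> 2. For $t=1,\dots,K$ and $k=1,\dots,K$, set $X^{(t)}_k=X^{(t-1)}_k+A_tX^{(t-1)}_{k-1}$.
> 3. Let $\mathcal V_t$ be the span of the columns of $X^{(t)}_0,\dots,X^{(t)}_t$.
> 4. Over all $t$ and all unit $x\in\mathcal V_{t-1}$, maximize $\mu=x^\top A_tx$. Return $x$ and $\mu$.

Step 4 needs only the stored matrices, because Step 2 records the action of $A_t$ on a spanning set of $\mathcal V_{t-1}$. The guarantee is deterministic.

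**Lemma 3.1.** *Suppose $\|A_t\|\le B$ for all $t$, where $B>0$. Let $\lambda$ be the largest eigenvalue of $\sum_tA_t$, let $v$ be a unit eigenvector for it, and put $y(z)=Y_K(z)^\top v$. Suppose that, for some $L>0$,*
$$\|G\|\,|y(z)|\le e^L|G^\top y(z)|\qquad\text{for all }z\in\mathbb C. \tag{1}$$
*Then $K\mu\ge\lambda-3B\sqrt{KL}$.*

*Proof.* For every complex vector $w$,
$$|(I+zA_t)w|^2=|w|^2+2\operatorname{Re}(z)\,w^*A_tw+|z|^2|A_tw|^2 .$$
For imaginary $z$ the middle term vanishes, so $\log|y(z)|\le KB^2|z|^2/2$.

Now let $\operatorname{Re}z\ge0$. The range of $Y_{t-1}(z)G$ lies in $\mathcal V_{t-1}+i\mathcal V_{t-1}$, where $w^*A_tw\le\mu|w|^2$. Therefore
$$\|Y_K(z)G\|\le\|G\|\exp\big(K\mu\operatorname{Re}z+KB^2|z|^2/2\big).$$
Together with (1), this gives $\log|y(z)|\le L+K\mu\operatorname{Re}z+KB^2|z|^2/2$.

Since $y$ is a vector of polynomials, the function
$$\varphi(z)=\log|y(z)|-K\mu\operatorname{Re}z+\tfrac12KB^2\operatorname{Re}(z^2)$$
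is subharmonic. Consider the right half of the disc of radius $R$. We have shown that $\varphi\le0$ on its diameter and $\varphi\le L+KB^2R^2$ on its arc. The harmonic function $\frac4\pi\operatorname{Re}\arctan(z/R)$ is nonnegative in the half-disc, and it equals $0$ on the diameter and $1$ on the arc. By the maximum principle, for real $0<z<R$,
$$\varphi(z)\le(L+KB^2R^2)\,\frac{4z}{\pi R}.$$

On the other hand, $y(z)=(1+\lambda z)v+O(z^2)$, so $\varphi(z)=(\lambda-K\mu)z+O(z^2)$. Letting $z\to0$ and taking $R=\sqrt{L/K}/B$ yields $\lambda-K\mu\le\frac8\pi B\sqrt{KL}$. ∎

## 4 Approximation in a Single Pass

### 4.1 Streams of Known Length

We first show that a piece of a randomized stream resembles the whole graph.

**Lemma 4.1.** *Let $A'$ be the matrix of a uniformly random set of $k$ edges. Then whp*
$$\big\|A'-\tfrac kmA\big\|=O\big(\sqrt{k\Delta/m}+\sqrt{\log n}\big).$$

*Proof.* If each edge is kept independently with probability $k/m$, the claim is Theorem 2.1(A). Such a sample has size exactly $k$ with probability at least $1/(m+1)$, and we condition on that event. ∎

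**Lemma 4.2.** *Let $\varepsilon\in(0,1)$ and $1\le L\le\log n$, and suppose $m$ is known. One pass over a randomized stream, with $n^2e^{-L}\operatorname{poly}(\log(n)/\varepsilon)$ bits, whp yields unit vectors $u,v$ and a number $\hat\lambda$ with*
$$u^\top Av\ \ge\ \hat\lambda\ \ge\ (1-\varepsilon)\|A\|-C\sqrt{\Delta L}/\varepsilon .$$

*Proof.* **Algorithm description.** Let $K=\lceil9C_0L/\varepsilon^2\rceil$, for a constant $C_0$ fixed below. If $m\le nK\log n$, store the graph. Otherwise $K\log n\le\Delta\le n$.

Let $G$ be a $2n\times r$ Gaussian matrix with $r=\lceil ne^{-L}+C(K+\log n)\rceil=O(n)$, with entries rounded to multiples of $n^{-3}$. Split the stream into $K$ consecutive blocks whose sizes differ by at most one. Run Algorithm 1 on their symmetrized matrices $\bar A_1,\dots,\bar A_K$. Each edge is processed by $O(Kr)$ additions. Also count degrees, to learn $\Delta$. The algorithm stores $O(K^2nr)$ numbers of $O(K\log n)$ bits each.

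**Algorithm analysis.** Write $\lambda=\|A\|$. By Lemma 4.1 and $\lambda\le m$, whp every block satisfies
$$\|\bar A_t-\bar A/K\|\le w:=C\sqrt{\Delta/K}.$$
Hence the output of Algorithm 1 satisfies $x^\top\bar Ax\ge\hat\lambda:=K(\mu-w)$.

The coefficients of $y(z)$ span a real subspace of dimension at most $K+1$, and this subspace is independent of $G$. By Theorem 2.1(B), whp $|G^\top y|\ge\frac12\sqrt r\,|y|$ on this subspace and its complexification, and $\|G\|=O(\sqrt n)$. Since $n/r\le e^L$, condition (1) holds with $C_0L$ in place of $L$, for a suitable constant $C_0$. Lemma 3.1 with $B=\lambda/K+w$ gives
$$K\mu\ge(1-\varepsilon)\lambda-Kw .$$
As $Kw=O(\sqrt{\Delta L}/\varepsilon)$, the bound on $\hat\lambda$ follows.

If $\hat\lambda>0$, write $x=(x_1,x_2)$ and normalize the two halves to get $u,v$. Since $2|x_1||x_2|\le1$, we have $u^\top Av\ge x^\top\bar Ax$. If $\hat\lambda\le0$, any single edge supplies suitable vectors. ∎

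### 4.2 Streams of Unknown Length

Running the algorithm on a prefix removes the need to know $m$. It also leaves the rest of the stream free for collecting a large star, which covers the case where the additive error dominates.

**Theorem 4.3.** *Let $\varepsilon\in(0,1)$ and $1\le L\le\log n$. One pass over a randomized stream, with $n^2e^{-L}\operatorname{poly}(\log(n)/\varepsilon)$ bits, whp yields unit vectors $u,v$ and a number $\hat\lambda$ with*
$$u^\top Av\ \ge\ \hat\lambda\ \ge\ \max\Big\{(1-\varepsilon)\|A\|-C\sqrt{\Delta L}/\varepsilon,\ \sqrt{\Delta/6}\Big\}.$$
*In particular, for $\varepsilon=1/2$ the output is $O(\sqrt L)$-approximate.*

*Proof.* We store the first $Cn\log n$ edges, so we may assume that $m$ is larger and $\Delta\ge C\log n$. For each power of two $m'\le n^2$, run a copy of the following procedure.

- On the first $m'$ edges, the *prefix*, run Lemma 4.2.
- Select the row or column with the most entries in the prefix, and store its entries from the remaining edges, the *suffix*.

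At the end, use the copy with $m/4<m'\le m/2$.

Let $A'$ and $A''$ be the prefix and suffix matrices. By Lemma 4.1, whp
$$\Big\|\frac m{m'}A'-A\Big\|\le w_0\quad\text{and}\quad\Big\|\frac m{m-m'}A''-A\Big\|\le w_0,\qquad w_0:=C\sqrt\Delta. \tag{2}$$
Given its edge set, the prefix is in uniformly random order. So if Lemma 4.2 returns $u,v,\lambda'$, then $u$, $v$ and $\frac m{m'}\lambda'-w_0$ satisfy the first bound.

Whp, every row and column count in the prefix is within $\Delta/100$ of its mean. The selected row or column then has at least $0.9\Delta$ entries in total, and at least $\Delta/3$ in the suffix. At least half of the latter share a sign. They form a star whose density is known and is at least $\sqrt{\Delta/6}$. We return the better of the two candidates. ∎

Taking $L=\min\{c\alpha^2,\log n\}$ proves the first part of Result 2.

### 4.3 From Vectors to Vertex Sets

We use the standard level-set rounding [KV99, BN04] and evaluate its candidates on the suffix.

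**Theorem 4.4.** *There is a single-pass semi-streaming algorithm that, over a randomized stream of a signed directed graph, whp outputs $(S,T)$ with*
$$\rho(S,T)\ge\|A\|/O(\log n)\ge\rho^*/O(\log n).$$

*Proof.* Run the procedure of Theorem 4.3 with $L=\log n$ and $\varepsilon=1/2$. When the prefix ends, take the vectors $u,v$ from Lemma 4.2. Set their coordinates of magnitude below $1/(100\sqrt n)$ to zero. Round the others toward zero to signed powers of $1.01$. This moves each vector by at most $0.02$.

The rounded vectors $\tilde u,\tilde v$ have at most $\ell=O(\log n)$ nonzero level sets $S_k$ and $T_l$, respectively. By Cauchy–Schwarz,
$$\tilde u^\top A\tilde v\le\ell\cdot\max_{k,l}\rho(S_k,T_l).$$
Keep the signed edge count of each pair $(S_k,T_l)$ in the suffix. By (2), these counts estimate every $\rho(S_k,T_l)$ within $w_0$. Among these pairs and the star, return the one with the largest resulting lower bound on its density.

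If $\|A\|\le C'\sqrt\Delta\log n$, for a large constant $C'$, then the star suffices. Otherwise $u^\top Av\ge\|A\|/3$, and hence $\tilde u^\top A\tilde v\ge\|A\|/4$. Some pair then has density at least $\|A\|/(4\ell)\ge4w_0$, and its lower bound is at least half of that.

If the whole graph was stored, we round its top singular vectors and evaluate the pairs exactly. ∎

## 5 A Lower Bound for Arbitrary Order

In our instance, the first part of the stream contains many dense pieces and the second part cancels all but one of them. No edge is deleted: the cancellation uses other edges with the opposite bias. We start with a lemma about one coin.

**Lemma 5.1.** *Let $p$ be uniform in $[-\frac12,\frac12]$. Given $p$, let $X\in\{\pm1\}^b$ have independent coordinates of mean $p$. Let $M$ be a randomized function of $X$ with finitely many values. Then*
$$\mathbb E\big[\mathbb E[p\mid M]^2\big]\le b\cdot I(M;X\mid p).$$

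*Proof.* Put $W=\sum_j(X_j-p)$. For each value $a$ of $M$,
$$\frac{d}{dp}\Pr[M=a\mid p]=\frac{\mathbb E[W\mathbf 1_{M=a}\mid p]}{1-p^2}.$$
The function $\frac12(\frac14-p^2)$ has derivative $-p$ and vanishes at $\pm\frac12$. Integration by parts therefore gives
$$\mathbb E[p\mid M]=\mathbb E\Big[\frac{1/4-p^2}{2(1-p^2)}\,W\ \Big|\ M\Big].$$
By Jensen's inequality, $\mathbb E[\mathbb E[p\mid M]^2]\le\frac1{36}\mathbb E[\mathbb E[W\mid M,p]^2]$.

Given $p$, we have $\mathbb Ee^{\theta W}\le e^{\theta^2b/2}$ for all $\theta$. By the variational formula for relative entropy, a law at relative entropy $D$ from the law of $X$ shifts the mean of $W$ by at most $\sqrt{2bD}$. Applying this to the law of $X$ given $(M,p)$ shows that $\mathbb E[\mathbb E[W\mid M,p]^2]\le2b\,I(M;X\mid p)$. ∎

**Theorem 5.2.** *Let $1\le\alpha\le n^{1/3}$. Suppose a one-pass algorithm, on every signed directed graph and in every order, outputs an $\alpha$-approximate pair $(S,T)$ with probability at least $2/3$. Then it uses $\Omega(n^2/\alpha^6)$ bits. The same holds for $\alpha$-approximate unit vectors.*

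*Proof.* **The instance.** Let $b=\lceil C'\alpha^2\rceil$ for a large constant $C'$. Form $g=\lfloor n/b\rfloor$ groups of $b$ columns, and leave the remaining columns empty. Choose a uniform group $k^*$. For every row $i$ and group $k$, choose an independent uniform $p_{ik}\in[-\frac12,\frac12]$. For each position $(i,j)$ with $j$ in group $k$, draw independently:

- a sign $X_{ij}$ of mean $p_{ik}$;
- a sign $Y_{ij}$ of mean $-p_{ik}$ if $k\ne k^*$, and of mean $0$ if $k=k^*$;
- a fair bit $O_{ij}$.

The stream first lists the positions with $O_{ij}=1$, with signs $X_{ij}$. It then lists the other positions, with signs $Y_{ij}$. Each part is in lexicographic order.

Let $q_i=p_{ik^*}$, and let $\chi$ be the indicator vector of group $k^*$. Given $p$ and $k^*$, the entries of $A$ are independent and $\mathbb EA=\frac12q\chi^\top$. By Theorem 2.1(A), whp
$$\|A-\tfrac12q\chi^\top\|\le C\sqrt n. \tag{3}$$
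Whp at least $n/5$ rows have $q_i\ge1/4$. Pairing them with group $k^*$ gives $\rho^*\ge\sqrt{nb}/20-C\sqrt n$.

**What the algorithm learns.** By averaging, fix the algorithm's randomness. Suppose it uses $s\le n^2/b^3$ bits. Let $M$ consist of $O$ and the memory state after the first part. The output is a function of $(M,Y)$. View it as a pair of unit vectors $u,v$.

Let $\hat q_i$ be the expectation of $q_i$ given $M$, $Y$, $k^*$ and all other entries of $p$. The index $k^*$ is independent of $(p,M)$. Given $k^*$ and those other entries, $Y$ is independent of $(q_i,M)$. So when $k^*=k$, we have $\hat q_i=\mathbb E[p_{ik}\mid M,p_{-ik}]$.

Let $X_{[ik]}$ denote the $b$ signs of $X$ in row $i$ and group $k$. These vectors are independent given $p$. Applying Lemma 5.1 conditionally on $p_{-ik}$,
$$\mathbb E|\hat q|^2\le\frac bg\sum_{i,k}I(M;X_{[ik]}\mid p)\le\frac bg\,I(M;X\mid p)\le\frac{bs}g\le\frac{2n}b .$$

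Put $Z=\langle q,u\rangle$. The quantity $u_i(Z-q_iu_i)$ is determined by the variables on which $\hat q_i$ conditions. Hence
$$\mathbb EZ^2=\sum_i\mathbb E\big[\hat q_iu_i(Z-q_iu_i)\big]+\sum_i\mathbb E[q_i^2u_i^2]\le\sqrt{\mathbb E|\hat q|^2\cdot\mathbb EZ^2}+\tfrac12 .$$
It follows that $\mathbb EZ^2\le1+\mathbb E|\hat q|^2\le3n/b$. By (3) and Markov's inequality, with probability at least $0.9$,
$$|u^\top Av|\le C\sqrt n+\tfrac12\sqrt b\,|Z|=O(\sqrt n).$$
The hidden constant does not depend on $C'$. For large $C'$ this value is below $\rho^*/\alpha\le\|A\|/\alpha$, a contradiction. ∎

## 6 A Lower Bound for Random Order

Let $m\le\frac12\binom n2$, $\kappa\ge1$ and $\beta=\sqrt{\kappa n/m}$. The stream is a uniformly random sequence of $m$ distinct pairs $e=\{i,j\}$, each with a sign $\sigma_e$. We compare two distributions.

- **Null.** The signs are independent and uniform.
- **Planted.** A uniform $x\in\{\pm1\}^n$ is chosen first. The signs are then independent with means $\beta x_e$, where $x_e=x_ix_j$.

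**Theorem 6.1.** *There is a constant $C$ such that, for all sufficiently large $n$, the following holds. If $n\log n\le s\le e^{-C\kappa}m$, then the acceptance probabilities of a one-pass algorithm with $s$ bits under the two distributions differ by at most $1/10$.*

The proof has two stages. Section 6.2 gives a crude bound on the likelihood ratio of $x$, which controls its Fourier coefficients of very high degree. Sections 6.3 and 6.4 control the remaining coefficients, down to degree zero, which governs detection. We fix the algorithm's randomness throughout.

### 6.1 Blocks and Histories

Choose a large constant $C_1$, then a much larger constant $C_2$. The constant in Theorem 6.1 is $100C_2$. Set
$$J=\lceil C_1\kappa\rceil,\qquad K=J\lceil e^{C_2\kappa}\rceil,\qquad\tau=9\kappa/K .$$
Then $e^{-2C_2\kappa}\le\tau\le e^{-C_2\kappa}$. With the hypothesis on $s$, this gives
$$K\le\tau^{-2},\quad2^J\le\tau^{-1},\quad s\le\tau^{50}m,\quad\beta^2\log n\le\tau^{49},\quad\tau\ge n^{-1/50}. \tag{4}$$
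Split the stream into $K$ consecutive *blocks* of at most $2m/K$ pairs. Group them into $J$ *phases* of $K/J$ consecutive blocks.

For a set $\Omega$ of pairs and $\sigma\in\{\pm1\}^\Omega$, define
$$\ell_\sigma(x)=\prod_{e\in\Omega}(1+\beta\sigma_ex_e).$$
Let $B_\sigma$ be the symmetric matrix with entries $\beta\sigma_e$ on $\Omega$ and zeros elsewhere. Call $\sigma$ *tame* if $\|B_\sigma\|\le1/20$.

Under the planted distribution, whp all blocks and phases are tame. Indeed, whp each has maximum degree at most $d=8m/(Jn)+O(\log n)$, and $\beta^2d\le8/C_1+O(\tau)$. Given the positions and $x$, the mean of $B_\sigma$ has norm at most $\beta^2d$. By Theorem 2.1(A), the deviation from the mean has norm $O(\beta\sqrt d+\beta\sqrt{\log n})$.

The *history* $\Pi_t$ records three things for each of the first $t$ blocks: its ordered positions, the memory state at its end, and whether it is tame. Given $\Pi_{t-1}$ and the positions of block $t$, the last two items partition that block's sign vectors into at most $2^{s+1}$ *cells*. Let $\mathcal C_t$ be the cell that occurs, and put
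$$r_t(x)=\mathbb E_{\sigma\in\mathcal C_t}\ell_\sigma(x),\qquad F_t(x)=r_1(x)\cdots r_t(x).$$
Then $F_t(x)$ is the planted probability of $\Pi_t$ given $x$, divided by its null probability. We write $\mathbb E_0$ for expectation over a null history, and $\mathbb E_x$ for expectation over an independent uniform $x$.

### 6.2 A Crude Bound on the Likelihood Ratio

**Lemma 6.2.** *Partition $\{\pm1\}^\Omega$ into at most $e^{s'}$ cells, where $s'\ge n$. Let $\mathcal C$ be the cell of a uniform sign vector, and let $R(x)=\mathbb E_{\sigma\in\mathcal C}[\ell_\sigma(x)\mathbf 1_{\sigma\text{ tame}}]$. Then*
$$\mathbb E_{\mathcal C}\mathbb E_xR(x)^2\le7e^{30\beta\sqrt{ns'}}.$$

*Proof.* Let $\theta=\operatorname{artanh}\beta\le2\beta$, and define
$$Z(\sigma,\sigma')=\mathbb E_x\ell_\sigma(x)\ell_{\sigma'}(x)=(1-\beta^2)^{|\Omega|}\,\mathbb E_x\exp\Big(\theta\sum_e(\sigma_e+\sigma'_e)x_e\Big).$$
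The last expression extends $\log Z$ to a convex function of real vectors. Its partial derivatives are $\theta$ times the correlations $\mathbb E[x_ix_j]$ under the distribution proportional to $e^{x^\top Wx/2}$, where
$$W=\tfrac\theta\beta(B_\sigma+B_{\sigma'})+\tfrac14I .$$

Suppose $\sigma,\sigma'$ are tame, so that $0\prec W\preceq I/2$. We bound the correlations by the argument of Bauerschmidt and Bodineau [BB19]. Given $x$, let $h$ be Gaussian with mean $Wx$ and covariance $W$. Given $h$, the $x_i$ are independent with means $\tanh h_i$. The density of $h$ is proportional to $e^{-h^\top W^{-1}h/2}\prod_i\cosh h_i$, which satisfies the hypothesis of Theorem 2.1(D). Thus, for every vector $a$,
$$\operatorname{Var}\langle a,x\rangle\le|a|^2+\operatorname{Var}\sum_ia_i\tanh h_i\le2|a|^2 .$$
Since $\mathbb Ex=0$ by symmetry, the correlation matrix has norm at most $2$. Its trace is $n$, so its squared entries sum to at most $2n$. Hence $|\nabla\log Z|\le3\beta\sqrt n$ at every tame pair.

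For independent uniform $\sigma,\sigma'$ we have $\mathbb EZ=1$. So $\mathcal G=\{Z\le2\}$ contains at least half of all pairs. Let $d$ be the distance from $(\sigma,\sigma')$ to the convex hull of $\mathcal G$. By convexity, $Z\le2e^{3\beta\sqrt n\,d}$ at every tame pair.

The quantity to be bounded is $\mathbb E[Z\,\mathbf 1_{\text{both tame}}]$, where now $\sigma,\sigma'$ are drawn independently from $\mathcal C$. Put $d_0=10\sqrt{s'}$, and split this expectation into three parts.

- Pairs with $d\le d_0$ contribute at most $2e^{30\beta\sqrt{ns'}}$.
- Cells of uniform measure below $e^{-3s'}$ have total probability at most $e^{-2s'}$. Since $Z\le e^{n/10}$ at tame pairs, they contribute at most $1$.
- On the other cells, the law of $(\sigma,\sigma')$ has density at most $e^{3s'}$ relative to uniform. For $d>d_0$ we have $3\beta\sqrt n\,d\le d^2/16-d_0^2/32$. By Theorem 2.1(C), these pairs contribute at most $4e^{3s'-d_0^2/32}\le4$. ∎

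**Lemma 6.3.** *Let $H=\tau^{20}n$. Under the planted distribution, with probability $1-o(1)$, the hidden $x$ satisfies $F_t(x)\le e^H$ for all $t$.*

*Proof.* Fix a phase, its positions, and the preceding history. The history at its end partitions its sign vectors into at most $e^{s'}$ cells, where $s'=K(s+1)$. By (4), the bound in Lemma 6.2 is at most $e^\Lambda$, with $\Lambda=\tau^{22}n$.

The phase multiplies the likelihood ratio by $\bar R(x)=\mathbb E_{\sigma\in\mathcal C}\ell_\sigma(x)$. Given $x$ and the history, the phase is tame with planted probability $R(x)/\bar R(x)$. So the probability that it is tame and $\bar R(x)>nR(x)$ is at most $1/n$.

Next, consider the event that the likelihood ratio before the phase is at most $e^h$, the phase is tame, and $R(x)>ne^{h+\Lambda}$. Its planted probability is at most
$$e^h\,\mathbb E_0\mathbb E_x\big[R\,\mathbf 1_{R>ne^{h+\Lambda}}\big]\le1/n .$$

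So, outside these events, a tame phase turns a bound $h$ on $\log F$ into the bound $2h+\Lambda+2\log n$. With probability $1-o(1)$,
$$\log F_K(x)\le2^J(\Lambda+2\log n)\le H-\log n .$$
Finally, $F_t(x)/F_K(x)$ has planted expectation $1$. Hence $F_t(x)\le nF_K(x)$ for all $t$, except with probability $K/n=o(1)$. ∎

Call a cell *regular* if its vectors are tame and its uniform measure is at least $e^{-\tau^{10}m}$. The planted probability that $\mathcal C_t$ has smaller measure while $F_t(x)\le e^H$ is at most $e^H2^{s+1}e^{-\tau^{10}m}=o(1/K)$. Define the truncated likelihood ratio
$$f_t(x)=F_t(x)\cdot\mathbf 1\big[\text{for all }j\le t:\ \mathcal C_j\text{ is regular and }F_j(x)\le e^H\big].$$
We have shown that
$$0\le f_t\le f_{t-1}r_t\mathbf 1_{\mathcal C_t\text{ regular}},\qquad\mathbb E_0\mathbb E_xf_t^2\le e^H,\qquad\mathbb E_0\mathbb E_xf_K=1-o(1). \tag{5}$$

### 6.3 The Effect of One Block

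For $g:\{\pm1\}^n\to\mathbb R$ and $\gamma\in[0,1]$, let
$$\|g\|_\gamma^2=\sum_{I\subseteq[n]}\gamma^{|I|}\hat g(I)^2=\mathbb E_{x,x'}\Big[g(x)g(x')\prod_i(1+\gamma x_ix_i')\Big].$$
The second expression shows that $0\le g\le g'$ implies $\|g\|_\gamma\le\|g'\|_\gamma$.

We encode Fourier coefficients using commuting variables $a_1,\dots,a_n$ with $a_i^2=0$:
$$P_g(a)=\sum_I\hat g(I)a^I=\mathbb E_x\Big[g(x)\prod_i(1+a_ix_i)\Big].$$
For a polynomial $P=\sum_IP_Ia^I$, we likewise write $\|P\|_\gamma^2=\sum_I\gamma^{|I|}P_I^2$.

Fix $\Pi_{t-1}$, write $f=f_{t-1}$, and let $\Omega$ be the set of positions of block $t$. With $a_e=a_ia_j$, we factor $P_{f\ell_\sigma}=U_\sigma\Phi_\sigma$, where
$$U_\sigma=\prod_{e\in\Omega}(1+\beta\sigma_ea_e),\qquad\Phi_\sigma=P_{f\ell_\sigma}\cdot\prod_{e\in\Omega}(1-\beta\sigma_ea_e).$$
The identity holds because $a_e^2=0$. The factor $U_\sigma$ describes correlations created directly by new edges. Our first lemma shows that little of it survives compression to $s$ bits.

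**Lemma 6.4.** *If $\mathcal C_t$ is regular and $\gamma\le\tau^4$, then*
$$\|fr_t\|_\gamma^2\le e^{\tau^2\gamma^2n}\,\mathbb E_{\sigma\in\mathcal C_t}\|\Phi_\sigma\|^2_{\gamma/(1-\tau)} .$$

*Proof.* Let $\gamma_1=\gamma/\tau$ and $\gamma_2=\gamma/(1-\tau)$. All expectations are over independent uniform $\sigma,\sigma'\in\mathcal C_t$.

The Fourier coefficient of $fr_t$ at a set is the sum of $\mathbb E[U_{\sigma,I}\Phi_{\sigma,I'}]$ over its partitions into $I$ and $I'$. The weights $\tau^{|I|}(1-\tau)^{|I'|}$ of these partitions sum to one. By Cauchy–Schwarz,
$$\|fr_t\|_\gamma^2\le\sum_{I,I'}\gamma_1^{|I|}\gamma_2^{|I'|}\,\mathbb E[U_{\sigma,I}\Phi_{\sigma,I'}]^2 .$$

Expand $\exp(a^\top B_\sigma a/2)=\sum_\nu G_{\sigma,\nu}a^\nu$ as an ordinary power series. Its multilinear coefficients are those of $U_\sigma$. Add to the right-hand side the nonnegative terms $\nu!\,\gamma_1^{|\nu|}\gamma_2^{|I'|}\mathbb E[G_{\sigma,\nu}\Phi_{\sigma,I'}]^2$ for all other multi-indices $\nu$. This gives
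$$\|fr_t\|_\gamma^2\le\mathbb E\big[D(\sigma,\sigma')\,\langle\Phi_\sigma,\Phi_{\sigma'}\rangle_{\gamma_2}\big],$$
where
$$D(\sigma,\sigma')=\sum_\nu\nu!\,\gamma_1^{|\nu|}G_{\sigma,\nu}G_{\sigma',\nu}=\exp\Big(\sum_{k\ge1}\frac{\gamma_1^{2k}}{2k}\operatorname{tr}(B_\sigma B_{\sigma'})^k\Big).$$
The last equality is the standard Wick identity. Each $\nu!\,G_{\sigma,\nu}$ is a sum over perfect matchings, and two perfect matchings decompose into alternating cycles. There are $(2k-1)!$ such cycles on $2k$ labeled points, so the exponential formula gives the claim. The series converge because both matrices have norm below one.

The kernel $D$ is positive and symmetric, and $2\langle\Phi,\Phi'\rangle\le\|\Phi\|^2+\|\Phi'\|^2$. It therefore suffices to bound $\mathbb E_{\sigma'}D(\sigma,\sigma')$ for each $\sigma\in\mathcal C_t$.

Put $\theta=\gamma_1^2\beta^2$. Tameness gives $\log D\le\theta\langle\sigma,\sigma'\rangle+\gamma_1^4n$. Let $q=\tau^5/\theta\ge1$. By Jensen's inequality and the lower bound on the measure of the cell,
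$$\mathbb E_{\sigma'}e^{\theta\langle\sigma,\sigma'\rangle}\le\big(e^{\tau^{10}m}e^{q^2\theta^2m/2}\big)^{1/q}=\exp\big(\tfrac32\kappa\tau^5\gamma_1^2n\big).$$
Since $\gamma_1^2\le\tau^6$, we get $\log\mathbb E_{\sigma'}D\le3\kappa\tau^3\gamma^2n\le\tau^2\gamma^2n$. ∎

The second lemma shows that $\Phi_\sigma$ is barely larger than $f$ at low degrees. It does not use the limit on the number of cells.

**Lemma 6.5.** *Let $n^{-1/2}\le\gamma\le1$. Given $\Pi_{t-1}$, and averaging over $\Omega$ and uniform $\sigma$,*
$$\mathbb E\|\Phi_\sigma\|_\gamma^2\le\sum_Ic_{|I|}\hat f(I)^2,\qquad c_k=\begin{cases}\gamma^k\exp\big(21\tau k+O(\tau^2\gamma^2n)\big)&\text{if }k\le4\gamma^2n,\\[2pt] \big(\frac k{2n}\big)^{k/2}&\text{otherwise.}\end{cases}$$

*Proof.* **An expansion over graphs.** Introduce a second copy $x',a'$ of the variables. For a polynomial $Q$ in $x,x',a,a'$, define the number $[Q]$ as follows. Multiply $Q$ by $\prod_i(1+a_ix_i)(1+a_i'x_i')$ and average over $x,x'$. Then replace $a^Ia'^{I'}$ by $\gamma^{|I|}$ if $I=I'$, and by $0$ otherwise.

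On monomials, this functional is a product over vertices. At one vertex, for exponents in $\{0,1\}$,
$$[x^p\,x'^{p'}a^q\,a'^{q'}]=\begin{cases}1&\text{if all exponents are }0,\\ \gamma&\text{if }p+q=p'+q'=1,\\0&\text{otherwise.}\end{cases} \tag{6}$$

Edge $e$ contributes the factor $(1+\beta\sigma_ex_e)(1-\beta\sigma_ea_e)$ to $\Phi_\sigma$. Multiplying it by its primed copy and averaging over $\sigma_e$ gives $1+\beta^2Q_e$, where
$$Q_e=(x_e-a_e)(x_e'-a_e')-x_ea_e-x_e'a_e'+\beta^2x_ex_e'a_ea_e' .$$
Thus
$$\mathbb E_\sigma\|\Phi_\sigma\|_\gamma^2=\Big[f(x)f(x')\prod_{e\in\Omega}(1+\beta^2Q_e)\Big].$$
Every monomial of $Q_e$ has even degree at each endpoint, and (6) vanishes in odd degree. So only equal Fourier sets in $f(x)$ and $f(x')$ contribute. Summing over edge sets $\Gamma$,
$$\mathbb E\|\Phi_\sigma\|_\gamma^2=\sum_I\hat f(I)^2\sum_\Gamma\Pr[\Gamma\subseteq\Omega]\,\beta^{2|\Gamma|}\Big[x^Ix'^I\prod_{e\in\Gamma}Q_e\Big].$$

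The set $\Omega$ consists of at most $2m/K$ pairs, chosen uniformly from at least $\frac12\binom n2$ unused ones. Hence $\Pr[\Gamma\subseteq\Omega]\beta^{2|\Gamma|}\le(\tau/n)^{|\Gamma|}$.

Each $Q_e$ has seven monomials, with coefficients of magnitude at most one. By (6), every vertex contributes a factor in $[0,1]$ to a monomial. The factor is at most $\gamma$ for a vertex of $I$ untouched by $\Gamma$, and for a leaf of $\Gamma$ outside $I$. Moreover,
$$[Q_e]=\gamma^2(1-1-1+1)=0 .$$
This cancellation is the reason for dividing by $U_\sigma$. It eliminates every $\Gamma$ that has an isolated edge disjoint from $I$.

Let $\operatorname{lf}(\Gamma)$ count the leaves outside $I$. The coefficient of $\hat f(I)^2$ is at most
$$c(I,\gamma)=\sum_\Gamma(7\tau/n)^{|\Gamma|}\,\gamma^{|I\setminus V(\Gamma)|+\operatorname{lf}(\Gamma)},$$
where the sum is over the remaining $\Gamma$. This expression is increasing in $\gamma$.

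**Counting components.** Suppose first that $k=|I|\le4\gamma^2n$. Give a connected graph $\Gamma_0$ the weight
$$(7\tau/n)^{|\Gamma_0|}\,\gamma^{\operatorname{lf}(\Gamma_0)-|I\cap V(\Gamma_0)|}.$$
Decomposing $\Gamma$ into components gives $c(I,\gamma)\le\gamma^ke^\Sigma$, where $\Sigma$ is the total weight of all permitted components.

Summing the factor of one vertex over its possible locations gives at most $n+k/\gamma\le5n$. For a leaf it gives at most $\gamma n+k/\gamma\le5\gamma n$. There are three kinds of components.

- Single edges meeting $I$ have total weight at most $\frac{7\tau}n\big(kn+\frac{k^2}{2\gamma^2}\big)\le21\tau k$.
- Trees on $j\ge3$ vertices have at least two leaves. By Cayley's formula, their total weight is at most
$$\sum_{j\ge3}\frac{j^{j-2}}{j!}\Big(\frac{7\tau}n\Big)^{j-1}(5n)^j\gamma^2=O(\tau^2\gamma^2n).$$
- Any other component on $j\le n$ vertices is a spanning tree together with a nonempty set of extra edges. The extra edges contribute at most $(1+7\tau/n)^{j^2/2}-1\le(4\tau j^2/n)e^{4\tau j}$. The total weight is at most
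$$\sum_{j\ge3}\frac{j^{j-2}}{j!}\Big(\frac{7\tau}n\Big)^{j-1}(5n)^j\,\frac{4\tau j^2}ne^{4\tau j}=O(\tau^3).$$

Since $\gamma^2n\ge1$, this proves the first case.

If $k>4\gamma^2n$, increase $\gamma$ to $\sqrt{k/(4n)}$ and apply the first case. This gives $c(I,\gamma)\le(\frac k{4n})^{k/2}e^{22\tau k}\le(\frac k{2n})^{k/2}$. ∎

### 6.4 Combining the Blocks

Define the potential $\Psi_t(\gamma)=\mathbb E_0\|f_t\|_\gamma^2$. For a large absolute constant $C_3$, set
$$\delta_0=\tau^2,\qquad\delta_t=e^{50\tau}\delta_{t-1}+C_3\tau^2 .$$
Since $\tau K=9\kappa$ and $C_2$ is large, every $t\le K$ satisfies
$$\tau^2\le\delta_t\le e^{450\kappa}(\tau^2+9C_3\kappa\tau)\le\sqrt\tau .$$

**Lemma 6.6.** *For all $t\le K$ and $\sqrt{2/n}\le\gamma\le1$, we have $\Psi_t(\gamma)\le\exp(\delta_t\gamma^2n)$.*

*Proof.* We use induction on $t$, starting from $\Psi_0=1$. If $\gamma>\tau^4$, then $\delta_t\gamma^2n\ge\tau^{10}n\ge H$, and the claim follows from (5).

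Otherwise, let $\gamma_2=\gamma/(1-\tau)$, $\delta=\delta_{t-1}$ and $w_k=\mathbb E_0\sum_{|I|=k}\hat f_{t-1}(I)^2$. Under the null, choosing the cell and then a uniform member of it produces a uniform $\sigma$. So (5) and Lemmas 6.4 and 6.5 give
$$\Psi_t(\gamma)\le e^{O(\tau^2\gamma^2n)}\Big(\Psi_{t-1}(\gamma_2e^{21\tau})+\sum_{k>4\gamma_2^2n}w_k\big(\tfrac k{2n}\big)^{k/2}\Big).$$
By induction, the first term in parentheses is at most $\exp(e^{50\tau}\delta\gamma^2n)$. The sum involves only $k\ge9$, and we split it in two.

- For $k\le\delta n$, the induction hypothesis at $\sqrt{k/(\delta n)}$ gives $w_k\le e^k(\delta n/k)^{k/2}$. These terms total at most $\sum_{k\ge9}(4\sqrt\tau)^{k/2}=O(\tau^{9/4})$.
- By (5) and (4), the terms with $k>\delta n$ total at most $e^H2^{-\tau^2n/2}\le\tau^3$.

The sum is therefore at most $\tau^2$. Because $\gamma^2n\ge1$, it is absorbed into the factor $e^{O(\tau^2\gamma^2n)}$. ∎

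*Proof of Theorem 6.1.* The likelihood ratio of $\Pi_K$ between the two distributions is $\mathbb E_xF_K$. It is at least $\xi:=\mathbb E_xf_K=\hat f_K(\emptyset)$. By (5), $\mathbb E_0\xi=1-o(1)$. Lemma 6.6 at $\gamma=\sqrt{2/n}$ gives $\mathbb E_0\xi^2\le e^{2\sqrt\tau}$. Hence the total variation distance between the two laws of $\Pi_K$ is
$$\mathbb E_0(1-\mathbb E_xF_K)_+\le\mathbb E_0|1-\xi|\le\sqrt{e^{2\sqrt\tau}-1+o(1)}\le\tfrac1{10}.$$
The algorithm's answer is a function of $\Pi_K$. ∎

### 6.5 Consequences for Approximation

**Theorem 6.7.** *There are constants $c,C>0$ such that the following holds for $1\le\alpha\le c\sqrt{\log n}$. A one-pass algorithm over randomized streams of signed directed graphs that estimates $\rho^*$ or $\|A\|$ within a factor $\alpha$, with probability at least $2/3$, uses at least $n^2e^{-C\alpha^2}$ bits. The same holds for finding $\alpha$-approximate sets or vectors.*

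*Proof.* Take $m=\lfloor\frac12\binom n2\rfloor$ and $\kappa=C'\alpha^2$. Direct each pair from its smaller endpoint to its larger one. Under both distributions, the order of the stream is uniform given $A$.

Under the null, Theorem 2.1(A) gives $\rho^*\le\|A\|=O(\sqrt n)$ whp.

Under the planted distribution, whp at least $m/3$ pairs have $x_e=1$, and their signs sum to at least $\beta m/4$. Each such pair lies inside one side of the bipartition. Hence one side $S$ satisfies
$$\|A\|\ge\rho(S,S)\ge\frac{\beta m}{8n}\ge\frac{\sqrt{\kappa n}}{20}.$$
For large $C'$, an $\alpha$-approximate value distinguishes the two distributions with advantage $1/3-o(1)$.

An algorithm that finds sets or vectors also distinguishes them, using $O(n\log n)$ additional bits. Run it on the first half of the stream and evaluate its output on the second half. By Lemma 4.1, both halves are within $O(\sqrt n)$ of $A/2$ in norm. The resulting value is $O(\sqrt n)$ under the null. Under the planted distribution it is $\Omega(\sqrt{\kappa n}/\alpha)-O(\sqrt n)$ whenever the algorithm succeeds.

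For small $c$, the upper limit on $s$ in Theorem 6.1 is $n^2e^{-O(\alpha^2)}\ge n^{3/2}$. An algorithm with less memory can be padded up to that limit, so Theorem 6.1 gives the claim. ∎

## 7 Conclusion and Future Work

For signed directed graphs, a random order lowers the one-pass semi-streaming ratio for finding a dense subgraph from polynomial to at most logarithmic. For the spectral norm, the best such ratio in random order is $\Theta(\sqrt{\log n})$, and any asymptotically smaller ratio needs nearly quadratic memory.

We leave three questions open.

1. Where between $\sqrt{\log n}$ and $\log n$ is the optimal random-order ratio for the signed density?
2. Is the exponent $1/6$ for arbitrary order tight? Does a polynomial lower bound on the ratio also hold when only the value is required?
3. How does the tradeoff $n^2e^{-\Theta(\alpha^2)}$ change with several passes, or with arbitrary real weights?
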